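# SUBSAMPLE-REPAIR-AGGREGATE AND THE LIMITS OF DOWN-SENSITIVITY TO PRIVACY REDUCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far one can improve *subsample-test-aggregate* (STA), the reduction from down-sensitivity to differential privacy (DP) of Rubinstein, Ge and Hopkins. The task is to release the mean of a $d$-dimensional learner over rate-$t$ subsamples of $n$ records, given a test that certifies unit Euclidean down-sensitivity. For $1/n\le t\lesssim \varepsilon/(\log(1/\delta)\log^4 n)$, we give a polynomial-time black-box $(\varepsilon,\delta)$-DP reduction with error

$$O\Big(\frac t\varepsilon\sqrt{d\log(1/\delta)}\Big)$$

on inputs whose subsamples are almost always accepted. This is the error of the Gaussian mechanism. Unlike the error of STA, it does not depend on the covariance of the learner.

We also show that the subsampling rate cannot be raised much further. For deletion-closed tests and every $t\le 1/2$, the optimal error of any private algorithm is

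$$\Theta\left(\frac t\varepsilon\min\left\{d,\ \sqrt{d\log(1/\delta)\,(1+t/\varepsilon)}\right\}\right),$$

provided $\varepsilon\le 1/10$, $\delta\le 1/n$ and $n\ge\mathrm{poly}(d/\varepsilon)$. Finally, we settle a question raised in the analysis of STA: Gaussian noise shaped by its proxy covariance can violate privacy.

Keywords: differential privacy; down-sensitivity; subsampling; lower bounds

## 1 INTRODUCTION

Many statistical estimators can be moved arbitrarily far by one new record, yet barely react when a record is deleted from a typical dataset. The second property is called bounded *down-sensitivity*. Rubinstein, Ge & Hopkins (2026), henceforth RGH, showed how to turn it into privacy efficiently. Their STA framework draws random subsamples, discards those that fail a down-sensitivity test, and releases a noisy average of the learner over the rest. It is the basis of their private regression algorithm, STAR.

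STA has two costs that the Gaussian mechanism does not. First, its noise grows with the covariance of the learner across subsamples, which can be far larger than the down-sensitivity. Second, each subsample holds only an $O(\varepsilon)$ fraction of the data. We ask whether a better reduction could avoid either cost.

Our main contribution is *subsample-repair-aggregate* (SRA), which removes the first cost in polynomial time, at a polylogarithmically smaller subsampling rate. SRA repairs a rejected subsample by deleting a few of its records.

Our second contribution is a proof that the second cost is inherent. We find the optimal error at every rate $t\le 1/2$. In high dimension it departs from that of the Gaussian mechanism at $t\approx\varepsilon$.

### 1.1 Results

Throughout, $L=\log(1/\delta)$, norms are Euclidean unless marked, and $c,C>0$ are universal constants.

**Definition 1.1** (Dwork et al., 2006)**.** An algorithm $\mathcal M$ on $\mathcal X^n$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\varepsilon\Pr[\mathcal M(X')\in O]+\delta$ for every event $O$ and all $X,X'$ that differ in one position.

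A *learner* is a map $A:\mathcal X^*\to\mathbb R^d$, and a *test* $\mathcal T$ accepts or rejects a dataset, possibly at random. Let $S\subseteq[n]$ contain each index independently with probability $t$. The quantity that STA releases is

$$\mu(X)=\mathbb E[A(X_S)\mid\mathcal T\text{ accepts }X_S].$$

Write $\Sigma_X$ for the corresponding conditional covariance. STA averages about $\varepsilon^2/(t^2L)$ noisy draws (RGH, Theorem 1.7), so its root mean squared error is of order $\frac t\varepsilon\sqrt{L\,(dL+\operatorname{tr}\Sigma_X)}$.

**Definition 1.2** (Sound tests and hereditary pairs)**.** A dataset is *stable* if deleting any $j\le 21\log n$ of its records moves $A$ by at most $j$. A test is *sound* if it accepts each unstable dataset with probability at most $n^{-20}$.

The pair $(A,\mathcal T)$ is *hereditary* if $\mathcal T$ is deterministic, and deleting one record from an accepted dataset leaves it accepted and moves $A$ by at most $1$.

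The tests of RGH with certificate $E=I$ lie between these two notions. A hereditary pair is $(1,0)$-down-stable in their terminology. Conversely, a $(C_p,\eta)$-down-stable sensitivity test with $C_p\ge1$ accepts an unstable dataset with probability at most $rC_p^r\eta$, where $r=21\log n$, because fewer than $r$ deletions lead to a dataset that it never accepts. For constant $C_p$, it is therefore sound once $\eta\le1/\mathrm{poly}(n)$. Any fixed $E\succ0$ reduces to $I$ by a change of coordinates.

**Theorem 1.3** (Privacy and utility of SRA)**.** *Let $n\ge2$, $\varepsilon,\delta\in(0,1/10]$ and $1/n\le t\le c\,\varepsilon/(L\log^4n)$. SRA (Algorithm 1) uses $\mathrm{poly}(n,d)$ time and oracle calls, and is $(\varepsilon,\delta)$-DP for every learner with a sound test.*

*Suppose that $X_S$ is rejected with probability at most $n^{-20}$, and that the accepted values $A(X_S)$ lie in a ball of radius $n$. Then, except with probability $\delta$, the output is*

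$$\mu(X)+\beta+\mathcal N\big(0,(30t\sqrt L/\varepsilon)^2I\big)\qquad\text{with }\|\beta\|\le2t.$$

*Both conditions hold for every accepted dataset of a hereditary pair.*

For the lower bounds we use the most favorable setting. Let $\mathrm{err}(t)$ be the infimum of all $\alpha$ such that every hereditary pair has an $(\varepsilon,\delta)$-DP algorithm that, on each accepted $X\in\mathcal X^n$, is within $\alpha$ of $\mu(X)$ with probability at least $2/3$. The algorithm may know the pair completely and run for any length of time.

**Theorem 1.4** (Optimal error)**.** *Let $\varepsilon\le1/10$, $0<\delta\le1/n$ and $n\ge(d/\varepsilon)^C$. For every $t\in(0,1/2]$,*

$$\mathrm{err}(t)=\Theta\left(\frac t\varepsilon\min\left\{d,\sqrt{dL\,(1+t/\varepsilon)}\right\}\right).$$

Under these assumptions, the error of SRA is optimal up to a constant whenever $d\ge L$. For $t\gg\varepsilon$ and $d\ge tL/\varepsilon$, every algorithm loses a factor of order $\sqrt{t/\varepsilon}$ against the Gaussian mechanism. Efficiency also fails beyond this threshold.

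**Theorem 1.5** (Query complexity)**.** *In the setting of Theorem 1.4, let $d\ge3$ and $t\ge4\varepsilon$. Suppose one oracle algorithm is $(\varepsilon,\delta)$-DP and has error at most $tn/20$, in the sense above, for all hereditary pairs. Then it makes at least $\frac14\exp\big(t\min\{d,L\}/(80\varepsilon)\big)$ queries in the worst case.*

For $d\ge\log n$ this is $n^{\Omega(t/\varepsilon)}$ queries, although returning $A(\emptyset)$ already has error at most $tn$.

RGH prove that $\mu$ is stable in the geometry of the proxy matrix $M(X)=I+\Sigma_X$. Their footnote 3 leaves open whether Gaussian noise of this shape is private. In general it is not.

**Theorem 1.6** (Proxy-shaped noise)**.** *For $t\le1/2$ and $n\ge Cd/t$, there are a hereditary pair and neighbors $X,X'$ with the following property. For every $\lambda>0$, the laws $\mathcal N(\mu(X),\lambda M(X))$ and $\mathcal N(\mu(X'),\lambda M(X'))$ have total variation distance at least $10^{-4}\min\{1,t\sqrt d\}$. The distance tends to $1$ as $t\sqrt d\to\infty$.*

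| Method | Error | Rate | Poly-time? |
|---|---|---|---|
| Gaussian mechanism (needs global sensitivity) | $\frac t\varepsilon\sqrt{dL}$ | $t\ge1/n$ | Yes |
| STA (RGH), at the rate used in STAR | $\frac t\varepsilon\sqrt{L(dL+\operatorname{tr}\Sigma_X)}$ | $t\lesssim\varepsilon/L$ | Yes |
| SRA (Theorem 1.3) | $\frac t\varepsilon\sqrt{dL}$ | $\frac1n\le t\lesssim\frac{\varepsilon}{L\log^4n}$ | Yes |
| Optimum (Theorem 1.4) | $\frac t\varepsilon\min\{d,\sqrt{dL(1+t/\varepsilon)}\}$ | $t\le1/2$ | No |

Table 1: Error of releasing $\mu(X)$ on accepted datasets of a hereditary pair, up to constants.

Our results concern the general reduction with a fixed certificate. They do not cover the data-dependent certificates used in STAR, and give no new bound for regression itself. We leave open whether the optimal error is achievable efficiently for $t$ between $\varepsilon/(L\log^4n)$ and $\varepsilon$.

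### 1.2 Techniques

#### 1.2.1 Setting and Challenges

**Discarding** Let $A$ count the records, and let the test reject when a special record is present and the count exceeds its median. Inserting that record discards a $t$ fraction of the upper half of the distribution. The conditional mean moves by about $t\sqrt{tn}$, although $A$ has sensitivity $1$. This is the source of the covariance term in STA.

**Repairing** In this example, deleting the special record would fix each rejected subsample and move $A$ by only $1$. In general, a subsample may need a growing number of deletions, so exhaustive search is too slow. We can learn from the whole dataset which records to delete, but the learned rule then depends on private data.

#### 1.2.2 SRA: Subsample-Repair-Aggregate

We learn deletion weights by convex optimization, at $O(\log n)$ levels. Level $j$ reduces the rejection probability to $O(2^{-j})$. Our bound on the sensitivity of its weights grows like $2^j$, but only an $O(2^{-j})$ fraction of subsamples reach it. The two factors cancel, and the repaired mean has Euclidean sensitivity $O(t)$.

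> **Algorithm 1: SRA** (parameters in Appendix A)
>
> **Input:** $X\in\mathcal X^n$ and oracles for $A,\mathcal T$.
> 1. Privately check that a small total deletion weight makes rejections rare. If not, **return** REJECT.
> 2. Compute deletion weights $u^1,\dots,u^J$.
> 3. Repeat polynomially many times: draw a subsample $S_0$, thin it according to each $u^j$ to get $S_j$, and record $A(X_{S_j})$ for the first accepted $j\ge0$.
> 4. **Return** a trimmed mean of the recorded values plus $\mathcal N(0,(30t\sqrt L/\varepsilon)^2I)$.

#### 1.2.3 A Learner That Is Hard to Privatize

We index datasets by the vertices of a graph of large girth and attach a random step of length about $\sqrt k$ to each edge. Summing steps along walks gives a statistic that is as hard to release as a sum of sensitivity $\sqrt k$.

The steps cancel along paths, so averaging this statistic over $k$ moves towards a fixed root gives sensitivity $O(1)$. A complete dataset does not single out a useful root. After $k$ deletions, however, it is consistent with $k$ vertices, and these supply a stable distribution of roots. This yields a hereditary pair whose accepted datasets come within $k$ deletions of every vertex. Privacy transfers accuracy across those deletions when $k\lesssim L/\varepsilon$. Duplicating records lets the construction survive subsampling.

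### 1.3 Related Work

**Black-Box Privacy** Cummings & Durfee (2020), Kohli & Laskowski (2023) and Linder et al. (2025) privatize a function by evaluating it on subsets of the input. For real-valued functions, Linder et al. match the Laplace mechanism with $n^{O(L/\varepsilon)}$ queries. Afzali et al. (2026) study private black-box evaluation of vector-valued functions that are stable under deletions. Steinke & Steinke (2025) and Brown et al. (2026) trade samples against queries. Theorem 1.5 is an adaptation to subsampled means of the kind of query lower bound proved by Linder et al. and Steinke & Steinke. Ghazi et al. (2024) showed that subsampling turns one-sided privacy into DP.

**Stable Optimization and Extensions** Raskhodnikova & Smith (2016) use a strongly convex penalty to stabilize a vector-valued extension, and Brown et al. (2023) combine outlier filters at several thresholds. Our deletion weights draw on both ideas. The $td/\varepsilon$ upper bound is the standard extension argument for pure DP (cf. Borgs et al., 2018). The lower bound for $t=O(\varepsilon)$ is also standard (Hardt & Talwar, 2010; Steinke & Ullman, 2016).

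**Graphs of Large Girth** Our hard instance is inspired by the homology covers of Arzhantseva et al. (2012) and Ostrovskii (2012). Averaging towards a root is the usual proof that trees have property A. Our selection of roots uses the monotonicity argument of Topkis (1978).

### 1.4 Organization

Appendix A analyzes SRA. Appendix B proves the upper bound of Theorem 1.4, and Appendix C proves its lower bound and Theorem 1.5. Appendix D proves Theorem 1.6. Appendix E lists the standard facts we use. Auxiliary parameters are local to each appendix.

## REFERENCES

M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *GAFA*, 2012.

C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.

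G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

R. Cummings, D. Durfee. Individual sensitivity preprocessing for data privacy. *SODA*, 2020.

L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. *EUROCRYPT*, 2006.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534, 2024.

M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

N. Kohli, P. Laskowski. Differential privacy for black-box statistical analyses. *PoPETs*, 2023.

E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

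M. Ostrovskii. Low-distortion embeddings of graphs with large girth. *J. Funct. Anal.*, 2012.

S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*, 2016.

I. Rubinstein, C. Ge, S. Hopkins. Private linear regression via a down-sensitivity to privacy reduction. 2026.

G. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

## A THE SUBSAMPLE-REPAIR-AGGREGATE MECHANISM

### A.1 Notation

Set $B=20\log n$, $J=\lceil10\log_2n\rceil$ and $k=\lceil30L/\varepsilon\rceil$. For small enough $c$, the hypotheses of Theorem 1.3 imply that $n$ is large, $k\le n$, and

$$240\,JtkB^3\le1.\tag{1}$$

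For $u\in[0,1]^n$, write $u(S)=\sum_{i\in S}u_i$ and define

$$\rho_X(u)=\mathbb E\big[\mathbf 1\{X_S\text{ rejected}\}e^{-Bu(S)}\big],\qquad s(X)=\min_{u}\big(\|u\|_1+e^B\rho_X(u)\big).$$

The function $\rho_X$ is convex. The score $s$ changes by at most $2$ when record $v$ is replaced: raise $u_v$ to $1$ in the minimizer, which bounds the contribution to $\rho$ of subsamples containing $v$ by $te^{-B}$.

**Weights.** Let $\phi(a)=a+a\log(1+na)/\log(1+n)$. On $[0,1]$,

$$a\le\phi(a)\le2a,\qquad\phi'(a)\le3,\qquad\phi''(a)\ge\frac1{B(a+1/n)}.$$

For $1\le j\le J$, let $u^j$ minimize $2^j\rho_X(u)+\frac1k\sum_i\phi(u_i)$ over $[0,1]^n$.

**Runs.** A *run* draws $S_0=S$. Independently for each $j\ge1$, it forms $S_j$ by keeping each $i\in S$ with probability $\kappa(u_i^j)$, where

$$\kappa(a)=\frac{e^{-Ba}}{1-t+te^{-Ba}},\qquad\kappa(0)=1,\qquad|\kappa'|\le B.$$

The law of $S_j$ is thus the law of $S$ reweighted by $e^{-Bu^j(S)}$. The run tests each $X_{S_j}$ with fresh coins and returns $V=A(X_{S_j})$ for the first accepted $j$, if there is one.

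### A.2 Properties of the Weights

**Lemma A.1** (Few runs reach high levels)**.** *If $s(X)\le k$, then $\|u^j\|_1\le3k$ for $j\ge1$. For all $j\ge0$ and $i\in[n]$,*

$$\Pr[S_j\text{ rejected}]\le9\cdot2^{-j},\qquad\Pr[i\in S,\ S_j\text{ rejected}]\le\frac{15\cdot2^{-j}}{kB}.$$

*Proof.* By (1), $t\le1/(3kB)$, which settles $j=0$. For $j\ge1$, the minimizer defining $s(X)$ has level-$j$ objective at most $2^jke^{-B}+2\le3$. Hence $\|u^j\|_1\le3k$ and $\rho_X(u^j)\le3\cdot2^{-j}$. By Jensen's inequality, $Z=\mathbb Ee^{-Bu^j(S)}\ge e^{-3tkB}\ge1/3$. The rejection probability is $\rho_X(u^j)/Z$, giving the first bound.

Next, $\Pr[i\in S_j,\ S_j\text{ rejected}]=-\partial_i\rho_X(u^j)/(BZ)$. If $u_i^j<1$, optimality gives $-\partial_i\rho_X(u^j)\le3\cdot2^{-j}/k$. If $u^j_i=1$, the probability is at most $3te^{-B}$. In both cases it is at most $9\cdot2^{-j}/(kB)$. Finally, independence across indices gives

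$$\Pr[i\in S\setminus S_j,\ S_j\text{ rejected}]\le t\Pr[S_j\text{ rejected}\mid i\notin S_j]\le18t\,2^{-j}\le\frac{6\cdot2^{-j}}{kB}.\qquad\square$$

**Lemma A.2** (Stability of the weights)**.** *If $X,X'$ differ at $v$ and both have score at most $k$, then $\sum_{i\ne v}|u_i^j(X)-u_i^j(X')|\le4\cdot2^j(tkB)^2$.*

*Proof.* Freeze coordinate $v$ at its optimal value in each program. The remaining coordinates $a,a'$ minimize functions $G+h$ and $G+h'$. The common part $G$ consists of the regularizer and the subsamples that omit $v$. The parts $h,h'$ come from subsamples containing $v$, so their partial derivatives lie in $[-2^jBt^2,0]$. Adding the two first-order optimality conditions gives

$$\langle\nabla G(a)-\nabla G(a'),a-a'\rangle\le2^jBt^2\|a-a'\|_1.$$

Every $z$ between $a$ and $a'$ has $\sum_i(z_i+1/n)\le4k$. By the bound on $\phi''$ and Cauchy–Schwarz, the left side is at least $\|a-a'\|_1^2/(4k^2B)$. $\square$

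### A.3 Stability of the Repaired Mean

Call a run *clean* if $S_J$ is accepted, every accepted $X_{S_j}$ is stable, and $|S\setminus S_j|\le B$ for all $j$.

**Lemma A.3** (Runs concentrate)**.** *If $s(X)\le k$, there is a point $z_X$ such that, with probability at least $1-n^{-8}$, the run is clean and $\|V-z_X\|\le2n$.*

*Proof.* The count $|S\setminus S_j|$ is a sum of independent indicators with mean at most $3tkB\le1$. By its exponential moment, it exceeds $B$ with probability at most $6e^{-B}$. With soundness and Lemma A.1, this shows that the run is clean with probability $1-O(n^{-10})$.

Unstable datasets are rejected with probability at least $0.9$, so $X_{S_J}$ is unstable with probability at most $10n^{-10}$. Take two independent copies of $S_J$ and change one into the other index by index. All $n+1$ hybrids have the same product law. If all are stable, the values at the two ends differ by at most $n$. Fixing the second copy suitably gives $z_X$ with $\Pr[\|A(X_{S_J})-z_X\|>n]\le20n^{-9}$.

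On a clean run, passing through the intersection of $S_J$ and the selected set gives $\|V-A(X_{S_J})\|\le2B\le n$. $\square$

Call these runs *good*, and define $g(X)=z_X+\mathbb E[(V-z_X)\mathbf 1\{\text{good}\}]$.

**Theorem A.4** (Stability without a covariance term)**.** *If $X,X'$ are neighbors with scores at most $k$, then $\|g(X)-g(X')\|\le5t$.*

*Proof.* Let them differ at $v$. Couple two runs by sharing $S$, the uniform variables used for thinning, and the coins of the test. Suppose both are good, with selected sets $R,R'$. The datasets agree on $W=(R\cap R')\setminus\{v\}$, which is within $B+1$ deletions of each selected set. By stability,

$$\|V-V'\|\le|R\setminus W|+|R'\setminus W|.\tag{2}$$

**Runs with $v\in S$.** The right side of (2) is at most $2$ plus the number of deletions of indices other than $v$, over all levels of both runs. That number is independent of the event $v\in S$ and has mean at most $6JtkB\le1$. These runs contribute at most $3t$ to the expected difference.

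**Runs with $v\notin S$.** The right side of (2) is at most $2B$. If $V\ne V'$, then at some level $j\ge1$ the thinnings disagree on an index $i\in S$, and $S_{j-1}$ was rejected. The level-$j$ thinning variables are independent of $S$ and of that rejection. By Lemmas A.1 and A.2, this has probability at most

$$\sum_{j=1}^J\sum_{i\ne v}B\,|u_i^j(X)-u_i^j(X')|\,\frac{30\cdot2^{-j}}{kB}\le120Jt^2kB^2.$$

By (1), these runs contribute at most $t$.

Both runs are good with positive probability, so $\|z_X-z_{X'}\|\le5n$. The event that either is not good therefore contributes at most $18n^{-7}\le t$. $\square$

### A.4 Concluding Theorem 1.3

**Time Complexity** We compute $\hat s$ with $|\hat s-s(X)|\le1/2$ and, if $s(X)\le k$, a vector $\hat g$ with $\|\hat g-g(X)\|\le t$. The total failure probability is at most $\delta/4$. Note that $L\le k\le n$.

The functions $u\mapsto e^{-Bu(S)}$ are bounded and $Bn$-Lipschitz in $\ell_\infty$. By Hoeffding's inequality on a grid, polynomially many subsamples approximate $\rho_X$ uniformly to any inverse-polynomial accuracy. Convex optimization then gives $\hat s$. The level objectives are $1/(2kB)$-strongly convex, so it also gives each $u^j$ to within $n^{-10}$ in $\ell_1$. A run with these weights can be coupled to equal a good exact run with probability at least $1-2n^{-8}$.

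Perform polynomially many runs, so that at most a $3n^{-8}$ fraction are exceptional, within the allowed failure probability. Choose a recorded value $\tilde z$ that has more than half of the values within distance $4n$. Then $\|\tilde z-z_X\|\le6n$. Replace by $\tilde z$ every value that is missing or farther than $8n$ from it, and let $\hat g$ be the average. Good values are unchanged, and all values now lie within $14n$ of $z_X$. Hoeffding's inequality in each coordinate gives $\|\hat g-g(X)\|\le n^{-2}+48n^{-7}\le t$.

**Privacy** Step 1 applies Fact E.2 to $(\hat s-2)/3$ with parameters $(\varepsilon/2,\delta/4)$. Fix neighbors, and fix sampling coins for which the approximations succeed on both. This excludes probability at most $\delta/2$. The two values of $\hat s$ differ by at most $3$, so the check is private. If either input can pass, both scores are at most $4.5+12\log(8/\delta)/\varepsilon\le k$. Theorem A.4 then puts the two values of $\hat g$ within $7t$, and the final noise costs $(\varepsilon/2,\delta/4)$ by Fact E.3. Composition gives $(\varepsilon,\delta)$-DP.

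**Utility** Under the stated conditions, $u=0$ shows that $s(X)\le1$, so the check passes whenever the approximations succeed. With probability at least $1-2n^{-8}$, a run is good and selects $S_0$. The radius condition then puts all accepted values within $4n$ of $z_X$, so $\|g(X)-\mu(X)\|=O(n^{-7})\le t$. For an accepted dataset of a hereditary pair, no subsample is rejected and all values lie within $n$ of $A(\emptyset)$. $\square$

## B AN OPTIMAL MECHANISM FOR EVERY RATE

We prove the upper bound of Theorem 1.4. Fix a hereditary pair that accepts some dataset. Call $S$ accepted if $X_S$ is, and put $f(S)=\mu(X_S)$. Deleting one index from an accepted set moves $f$ by at most $t$. Passing through intersections gives $\|f(S)-f(S')\|\le t|S\triangle S'|$.

### B.1 The Bound $O(td/\varepsilon)$

Let $h_X(z)=\min_{S\text{ accepted}}\big(t(|X|-|S|)+\|z-f(S)\|\big)$. Deleting a record changes $h_X(z)$ by at most $t$, so replacing one changes it by at most $2t$. Sampling with density proportional to $e^{-\varepsilon h_X(z)/(4t)}$ is therefore $\varepsilon$-DP. For accepted $X$ we have $h_X(z)=\|z-\mu(X)\|$, and the expected error is $4td/\varepsilon$.

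### B.2 The Second Bound

Let $k=\lceil2\log(2/\delta)/\varepsilon\rceil$, $K=C_1L(1+t/\varepsilon)$ for a large constant $C_1$, and $\sigma=t\sqrt K/\varepsilon$. Let $j(X)$ be the least number of deletions that makes $X$ accepted. It has sensitivity $1$. Apply Fact E.2 to $j(X)$. If the check passes, sample with density proportional to $e^{-H_X(z)}$, where

$$H_X(z)=\min\Big\{\frac{\|z-f(S)\|^2}{2\sigma^2}+2\varepsilon(|X|-|S|):\ S\text{ accepted},\ |X|-|S|\le5k\Big\}.$$

We show that this is $(O(\varepsilon),O(\delta))$-DP with error $O(\sigma\sqrt d)$. Rescaling $\varepsilon$ and $\delta$ then finishes the proof.

Let $\Omega(\zeta)$ be the maximum of $|\langle\zeta,f(S)-f(S\setminus a)\rangle|$ over accepted $S$ with $n-|S|\le8k$ and $a\in S$. Set it to zero if there is no such pair.

**Lemma B.1.** *For $\zeta\sim\mathcal N(0,I)$, $\ \mathbb E\exp(\Omega(\zeta)^2/4t^2)\le2ne^{16tk}$.*

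*Proof.* Let $T$ be a rate-$t$ subsample of $[n]\setminus a$. Put $D_a(T)=A(X_{T\cup a})-A(X_T)$ if $T\cup a$ is accepted, and $0$ otherwise. Then $\|D_a\|\le1$ and $f(S)-f(S\setminus a)=t\,\mathbb E[D_a(T)\mid T\subseteq S]$. The conditioning event has probability at least $(1-t)^{8k}\ge e^{-16tk}$. Jensen's inequality gives

$$e^{\Omega^2/4t^2}\le e^{16tk}\sum_a\mathbb E_T\,e^{\langle\zeta,D_a(T)\rangle^2/4}.$$

Each term has Gaussian expectation at most $\sqrt2$. $\square$

**Privacy** If one of two neighbors can pass the check, both have $j\le k$. It suffices to compare each neighbor $X$ with the dataset $X^-$ obtained by deleting the differing index $i$. Fix an accepted $S_0\not\ni i$ with $n-|S_0|\le k+1$. Write $z=f(S_0)+\sigma\zeta$ and

$$\omega=\frac{\Omega(\zeta)}{\varepsilon\sigma},\qquad\mathcal E(S)=\frac{\|z-f(S)\|^2}{2\sigma^2}-\frac{\|\zeta\|^2}2.$$

For $S,a$ as in the definition of $\Omega$, expanding the square gives

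$$|\mathcal E(S)-\mathcal E(S\setminus a)|\le\Omega/\sigma+10kt^2/\sigma^2\le\varepsilon(\omega+\tfrac12).$$

Passing through $S\cap S_0$, every candidate $S$ in $H_X$ or $H_{X^-}$ satisfies

$$|\mathcal E(S)|\le\varepsilon(\omega+\tfrac12)\,|S\triangle S_0|.\tag{3}$$

Hence $-7\varepsilon k(\omega+\frac12)\le H-\|\zeta\|^2/2\le3\varepsilon k$ for both functions $H$. Under either output law, and also under the standard Gaussian, the event $\omega>1/2$ has probability at most

$$\mathbb E_\zeta\big[e^{40\varepsilon k\omega^2}\mathbf 1\{\omega>\tfrac12\}\big]\le e^{-K/32}\,\mathbb E_\zeta e^{K\omega^2/4}\le2ne^{16tk-K/32}\le\delta.$$

Here we used $K\ge320\varepsilon k$, Lemma B.1 and $\log n\le L$.

Now let $\omega\le1/2$. By (3), a candidate with $j$ deletions has objective at least $\|\zeta\|^2/2+\varepsilon(j-k-1)$. Comparing with $S_0$ shows that minimizers have $j\le3k+3\le5k-1$. So a minimizer for $X^-$ is a candidate for $X$. Conversely, a minimizer for $X$ is a candidate for $X^-$ once $i$ is removed. Thus $|H_X-H_{X^-}|\le2\varepsilon$. Conditioned on $\omega\le1/2$, the two densities are within a factor $e^{4\varepsilon}$, which proves privacy.

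**Utility** For accepted $X$, repeat the calculation with $S_0=[n]$. By (3), $H_X(z)=\|\zeta\|^2/2$ when $\omega\le1/2$. The output is therefore within total variation $2\delta$ of $\mathcal N(\mu(X),\sigma^2I)$. $\square$

## C LOWER BOUNDS

We work under the hypotheses of Theorem 1.4. By a volume argument, the unit ball of $\mathbb R^p$ contains $2^p$ points at pairwise distance at least $1/2$. We call such a set a *packing*.

### C.1 The Packing Bound

**Lemma C.1.** $\mathrm{err}(t)=\Omega\big(\frac t\varepsilon\min\{d,\sqrt{dL}\}\big)$.

*Proof.* Let records be vectors in the unit ball, let $A$ be their sum, and accept everything. Put $p=\lfloor\min\{d,L\}\rfloor$, $h=\lfloor d/p\rfloor$ and $q=\lfloor p/(10\varepsilon)\rfloor$. For each of $h$ disjoint blocks of $p$ coordinates, include $q$ copies of an independent uniform point of a packing. Pad with zeros.

Error at most $tq\sqrt h/100$ identifies all but a $0.0016$ fraction of these points. So some block is identified with probability at least $0.66$. If its records are replaced by zeros, that probability becomes $2^{-p}$. Fact E.1 gives $2^{-p}\ge0.66e^{-p/10}-q\delta\ge0.6e^{-p/10}$, where we used $\delta\le n^{-1/2}e^{-p/2}$. This is false for $p\ge1$. $\square$

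### C.2 Notation

By Lemma C.1, we may assume $t\ge10^9\varepsilon$ and $d\ge\log n$. Set

$$b=\frac{\log n}{4000},\quad m=\lfloor d/2\rfloor,\quad q=\Big\lceil\frac{8\log n}t\Big\rceil,\quad\varepsilon_0=q\varepsilon,\quad k=\Big\lfloor\min\Big\{\frac L{10\varepsilon_0},\frac m{11b}\Big\}\Big\rfloor,$$

$$\ell=\frac{\sqrt k}5,\quad s=\ell\sqrt{\frac bm},\quad R=\frac{ms}{100\varepsilon_0},\quad D=\lceil R\sqrt m\rceil,\quad g=10D,\quad\Delta=\lceil e^{10b}\rceil,\quad n_0=\lfloor\sqrt n\rfloor.$$

These satisfy $m\ge1000b$, $\varepsilon_0\le b/4000$, $k\ge1$ and $R\ge26k$. Taking $C$ large makes $b$ large and makes each fixed polynomial in $b$ and $d/\varepsilon$ at most $e^{b/100}$. This applies to $m,q,k,g$ and $1/\varepsilon_0$.

### C.3 A Graph of Datasets

Fix a finite connected $\Delta$-regular graph $G$ of girth greater than $10g$ (Fact E.4).

**Lemma C.2** (Labels and steps)**.** *The edges of $G$ can be given labels in $[n_0]$, and its directed edges vectors $\xi_e\in\mathbb R^m$ of length $\ell$, negated by reversal, so that:*

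1. *every connected subgraph with $j\le g$ edges has at least $j/2$ labels;*
2. *the vectors along any path of at most $k$ edges have a sum of norm at most $k$;*
3. *at every vertex, the fraction of outgoing vectors in any halfspace is within $e^{-4b}$ of its uniform measure on the sphere.*

*Proof.* Choose all labels and vectors uniformly and independently. Each violation depends on at most $\Delta$ edges. We sum the probabilities of the violations that involve a given edge.

At most $\Delta^{2j}$ connected subgraphs with $j$ edges contain it, since each is traced by a walk of length $2j$. Each violates item 1 with probability at most $2^j(j/n_0)^{j/2}$. The total is at most $e^{-900b}$.

At most $k^2\Delta^k\le k^2e^m$ paths in item 2 contain it. The sum along one is subgaussian with variance proxy $k\ell^2/m$. A $1/2$-net bounds its failure probability by $5^me^{-25m/8}\le e^{-3m/2}$. The total is at most $e^{-400b}$.

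By Fact E.5, item 3 fails at each endpoint with probability at most $8(\Delta+1)^{m+1}\exp(-e^{2b}/32)\le e^{-400b}$.

The sum is below $1/(4\Delta)$, so Fact E.6 applies. $\square$

Fix a vertex $o$ of $G$. A walk from $o$ defines an integer flow $x$, which counts the net traversals of each edge and determines the endpoint of the walk. Let $\Gamma$ be the graph on these flows, in which $x$ is adjacent to $x+e$ for each directed edge $e$ leaving its endpoint. It covers $G$, so it is $\Delta$-regular and its balls of radius $g$ are isometrically embedded trees. Define the set of records

$$Y_x=\{(i,\ x\text{ restricted to the edges labelled }i):i\in[n_0]\}.$$

The sets of adjacent vertices differ in one record.

Let $Z(x)\in\mathbb R^m$ be the sum of the $\xi_e$ along the walk. With $P=5R$, put

$$\mathrm{fold}(z)=\tfrac P{2\pi}\big(\cos\tfrac{2\pi z_j}P,\ \sin\tfrac{2\pi z_j}P\big)_{j\le m}\in\mathbb R^{2m}\subseteq\mathbb R^d,\qquad\Phi(x)=\mathrm{fold}(Z(x)).$$

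Then $\|\Phi\|\le D$. Writing $|z|_P$ for the distance from $z$ to $P\mathbb Z^m$, we have

$$\tfrac2\pi|z-z'|_P\le\|\mathrm{fold}(z)-\mathrm{fold}(z')\|\le\|z-z'\|.\tag{4}$$

For $Y$ contained in some $Y_x$, let $\mathrm{depth}(Y)=n_0-|Y|$. For a set $U$ of vertices, let $\mathrm{cost}_Y(U)=|\bigcup_{u\in U}(Y\setminus Y_u)|$.

**Lemma C.3** (Cheap sets are small)**.** *If $Y\subseteq Y_x$ and $j=\mathrm{depth}(Y)+\mathrm{cost}_Y(U)<g/2$, then $U\cup\{x\}$ lies in a subtree of $\Gamma$ with at most $2j$ edges.*

*Proof.* The supports of the flows $u-x$, for $u\in U$, together carry at most $j$ labels. By Lemma C.2(1), each component of their union has fewer than $g$ edges, and hence at most $2j$ edges. By the girth bound, the union is a forest. A flow on a forest is determined by its boundary, so $u-x$ is the path from the endpoint of $x$ to that of $u$. Lift the component containing the endpoint of $x$ to $\Gamma$. $\square$

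### C.4 The Learner

Let $\mathcal F$ consist of the sets contained in $Y_u$ for at least $k$ different vertices $u$. It is closed under deletions.

**Theorem C.4** (Smoothing after $k$ deletions)**.** *There is $A_0:\mathcal F\to\mathbb R^d$, of norm at most $D/14$, that moves by at most $1$ under a deletion. For every $x$, some $Y\in\mathcal F$ with $Y\subseteq Y_x$ has depth less than $k$ and satisfies $\|14A_0(Y)-\Phi(x)\|\le4k$.*

In the next two lemmas, $Y\subseteq Y_x$ belongs to $\mathcal F$, $Y'$ is $Y$ with one record deleted, and both have depth at most $D$.

**Lemma C.5** (A stable center)**.** *There are vertices $c(Y)$, depending only on $Y$, with $\mathrm{dist}(c(Y),x)\le2\,\mathrm{depth}(Y)$ and $\mathrm{dist}(c(Y),c(Y'))\le5$.*

*Proof.* Let $c=c(Y)$ minimize

$$\varphi_Y(y)=\max\{\mathrm{dist}(y,u)-4\,\mathrm{cost}_Y(u):\ \mathrm{cost}_Y(u)\le2D\}.$$

By Lemma C.3, each such $u$ has $\mathrm{dist}(x,u)\le2\,\mathrm{depth}(Y)+2\,\mathrm{cost}_Y(u)$. Comparing with $u=x$ gives

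$$\mathrm{dist}(y,x)\le\varphi_Y(y)\le\mathrm{dist}(y,x)+2\,\mathrm{depth}(Y),$$

and shows that maximizers have cost at most $D$. The first claim follows. A deletion lowers each cost by at most $1$, so also $\varphi_Y\le\varphi_{Y'}\le\varphi_Y+4$.

All relevant vertices lie in the tree of radius $g$ around $x$. Suppose $c'=c(Y')\ne c$. Let $c_1$ be the neighbor of $c$ towards $c'$, and let $u$ attain $\varphi_Y(c_1)$. Then $u$ is on the $c$ side of the edge $cc_1$, since otherwise $\varphi_Y(c)>\varphi_Y(c_1)$. Therefore

$$\varphi_Y(c)+\mathrm{dist}(c,c')-1\le\varphi_Y(c')\le\varphi_{Y'}(c')\le\varphi_{Y'}(c)\le\varphi_Y(c)+4.\qquad\square$$

**Lemma C.6** (Stable roots)**.** *There are probability measures $\pi_Y$, depending only on $Y$ and supported within distance $g$ of $x$, with $\|\pi_Y-\pi_{Y'}\|_1\le8/k$.*

*Proof.* For $\theta\in[0,1/4]$, let $v_Y(\theta)$ be the largest *gain* $\theta|U|-\mathrm{cost}_Y(U)$ over sets with $|U|\le6D$. The empty set has gain $0$.

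Suppose $|U|\le12D$ and $U$ has nonnegative gain. Its cost is at most $|U|/4\le3D$. Lemma C.3 puts $U$ within distance $g$ of $x$ and gives $|U|\le2D+|U|/2+1$. Hence $|U|\le6D$.

Let $U$ be optimal for $Y$ and $U'$ for $Y'$. Counting records gives

$$\mathrm{cost}_{Y'}(U\cup U')-\mathrm{cost}_{Y'}(U')\le\mathrm{cost}_Y(U)-\mathrm{cost}_Y(U\cap U')\le\theta|U\setminus U'|,$$

where the last step uses the optimality of $U$. So, for $Y'$, the set $U\cup U'$ gains at least as much as $U'$. By the previous paragraph it is feasible, and hence optimal. The same argument applies with $Y$ in place of $Y'$. Thus there is a largest optimal set $U_\theta(Y)$, and $U_\theta(Y)\subseteq U_\theta(Y')$.

Put $w_Y(u)=\int_0^{1/4}\mathbf 1\{u\in U_\theta(Y)\}\,d\theta$. The function $v_Y$ is piecewise linear with slope $|U_\theta(Y)|$, and $v_Y(0)=0$. Therefore $\|w_Y\|_1=v_Y(1/4)$, which is at least $k/4$ because $Y\in\mathcal F$. Since $w_{Y'}\ge w_Y$,

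$$\|w_{Y'}-w_Y\|_1=v_{Y'}(1/4)-v_Y(1/4)\le1.$$

Take $\pi_Y=w_Y/\|w_Y\|_1$. $\square$

*Proof of Theorem C.4.* For $y,u$ in a ball of radius $g$, let $y=y_0,y_1,\dots$ follow the geodesic to $u$ and then stay at $u$. Put $f_u(y)=\frac1k\sum_{j<k}\Phi(y_j)$. By Lemma C.2(2) and (4), $\|f_u(y)-\Phi(y)\|\le k$. Moreover,

$$\|f_u(y_0)-f_u(y_1)\|=\|\Phi(y_0)-\Phi(y_k)\|/k\le1,$$

so $f_u$ is $1$-Lipschitz on the ball. Define

$$A_0(Y)=\frac1{14}\Big(1-\frac{\mathrm{depth}(Y)}D\Big)\sum_u\pi_Y(u)f_u(c(Y))$$

for depth at most $D$, and $A_0(Y)=0$ otherwise. Under a deletion, the center changes $14A_0$ by at most $5$, the roots by at most $(8/k)\cdot k$, and the depth factor by at most $1$. The total is $14$.

Given $x$, intersect the sets $Y_u$ over a path of $k$ vertices starting at $x$. The result $Y$ is in $\mathcal F$ and has depth less than $k$. The depth factor, the averaging, and the distance from $c(Y)$ to $x$ contribute at most $k$, $k$ and $2k$ to $\|14A_0(Y)-\Phi(x)\|$. $\square$

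### C.5 No Private Algorithm Tracks $Z$

**Theorem C.7.** *Let $\delta_0=e^{-5b-\varepsilon_0k}$. There is no family of random points $N(x)\in\mathbb R^m$ that is $(\varepsilon_0,\delta_0)$-indistinguishable across the edges of $\Gamma$ and satisfies $\Pr[\,|N(x)-Z(x)|_P\le R\,]\ge e^{-\varepsilon_0k}/2$ for all $x$.*

The reason is that, near any estimate, steps away from it outnumber steps towards it by more than privacy permits. Define

$$\psi(\rho)=e^{-\varepsilon_0(\rho-R)_+/s},\qquad w(v,v')=\psi(\|v'\|)\,\mathbf 1\{\|v\|+s\le\|v'\|\le2R\}.$$

**Lemma C.8** (Outward drift)**.** *For any vertex and any $v\in\mathbb R^m$, the average of $w(v,v+\xi)-e^{\varepsilon_0}w(v+\xi,v)$ over the outgoing steps $\xi$ is at least $e^{-4b}\mathbf 1\{\|v\|\le R\}-e^{-m/100}$.*

*Proof.* Let $Q$ be the upper tail of one coordinate of a uniform point on the sphere of radius $\ell$. Its density is proportional to $(1-y^2/\ell^2)^{(m-3)/2}$ and is at least $1/(2\ell)$ at zero. Hence, for $a\ge0$,

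$$Q(s+a)\le e^{-msa/(2\ell^2)}Q(s),\qquad Q(s)\ge\frac s{2\ell}\Big(1-\frac{4b}m\Big)^{m/2}\ge e^{-3b}.$$

In particular, $Q(2s)\le e^{-b/2}Q(s)$ and $Q(s+\ell^2/8R)\le e^{-6\varepsilon_0}Q(s)$.

Write $v=\rho\hat v$ with $\|\hat v\|=1$, and $y=\langle\xi,\hat v\rangle$, so that $\|v+\xi\|^2=\rho^2+2\rho y+\ell^2$. If $\rho>2R$, the negative term vanishes and we are done. Assume $\rho\le2R$.

If $s\le y\le2s$, then $\rho+s\le\|v+\xi\|\le\max\{\rho,R\}+3s$, because $\ell^2\le2Rs$. For these steps, $w(v,v+\xi)\ge e^{-3\varepsilon_0}\psi(\rho)-\psi(2R)$, and $\psi(2R)=e^{-m/100}$.

The term $w(v+\xi,v)$ is at most $\psi(\rho)$. It vanishes unless $-y\ge s+(\ell^2-s^2)/(2\rho)\ge s+\ell^2/(8R)$.

By Lemma C.2(3), the average is at least

$$\psi(\rho)\,Q(s)\big[e^{-3\varepsilon_0}-e^{-5\varepsilon_0}-e^{-b/2}-(2+e^{\varepsilon_0})e^{-b}\big]-e^{-m/100}.$$

Since $e^{-3\varepsilon_0}-e^{-5\varepsilon_0}\ge2\varepsilon_0e^{-5\varepsilon_0}\ge e^{-b/4}$, the bracket is at least $e^{-b}$. $\square$

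*Proof of Theorem C.7.* For adjacent $x,y$, let

$$w_{xy}(z)=\sum_{\lambda\in P\mathbb Z^m}w\big(Z(x)-z+\lambda,\ Z(y)-z+\lambda\big).$$

Since $P>4R$, at most one $\lambda$ has $\|Z(x)-z+\lambda\|\le2R$. Only that $\lambda$ contributes to $w_{xy}(z)$ or $w_{yx}(z)$. So $0\le w_{xy}\le1$, and indistinguishability gives

$$\mathbb E\,w_{xy}(N(x))\le e^{\varepsilon_0}\,\mathbb E\,w_{xy}(N(y))+\delta_0.\tag{5}$$

A ball of radius $r$ in $\Gamma$ has at most $(2r+1)^{|E(G)|}$ vertices. Along some sequence of radii, the next sphere is therefore a vanishing fraction of the ball. Take $x$ uniform in such a ball and $y$ a uniform neighbor. Then $(x,y)$ and $(y,x)$ have the same law up to $o(1)$ in total variation. Averaging (5) gives

$$\mathbb E\big[w_{xy}(N(x))-e^{\varepsilon_0}w_{yx}(N(x))\big]\le\delta_0+o(1).$$

By Lemma C.8, the left side is at least $\frac12e^{-4b-\varepsilon_0k}-e^{-m/100}$. Since $m/100\ge5b+\varepsilon_0k$, this is at least $(e^b/2-1)\delta_0$, a contradiction. $\square$

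### C.6 Concluding Theorem 1.4

Let $\mathcal X$ consist of all records and a blank symbol. Accept a dataset if its set of distinct non-blank records is in $\mathcal F$. Put $q_0=\lceil tq/2\rceil$. On an accepted dataset, let $A=q_0\,\mathbb EA_0(\hat Y)$, where $\hat Y$ includes each distinct non-blank record independently with probability $\min\{1,\text{multiplicity}/q_0\}$. Set $A=0$ elsewhere. A deletion changes one of these probabilities by at most $1/q_0$, so the pair is hereditary.

For $Y\subseteq Y_x$, let $X_Y$ have $n_0$ blocks of $q$ positions, padded to length $n$ with blanks. Block $i$ holds copies of the record of $Y$ with label $i$, or blanks if there is none. By a Chernoff bound, a block keeps fewer than $q_0$ positions in the subsample with probability at most $e^{-tq/8}\le1/n$. So for $Y\in\mathcal F$,

$$\|14\mu(X_Y)/q_0-14A_0(Y)\|\le2Dn_0/n\le1.$$

Suppose a private $\mathcal M$ has error at most $q_0R/200$. Given $x$, take $Y$ from Theorem C.4. With probability at least $2/3$,

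$$\|14\mathcal M(X_Y)/q_0-\Phi(x)\|\le0.07R+4k+1\le R/\pi.$$

The datasets $X_Y$ and $X_{Y_x}$ differ in at most $kq$ positions. By Fact E.1 and $\varepsilon_0k\le L/10$, the same event holds on $X_{Y_x}$ with probability at least $\frac23e^{-\varepsilon_0k}-kq\delta\ge\frac12e^{-\varepsilon_0k}$.

Let $N(x)\in[0,P]^m$ be a point whose fold is nearest to $14\mathcal M(X_{Y_x})/q_0$. On that event, (4) gives $|N(x)-Z(x)|_P\le R$. Across an edge, $N$ is $(\varepsilon_0,qe^{\varepsilon_0}\delta)$-indistinguishable, and $qe^{\varepsilon_0}\delta\le e^{b-L}\le\delta_0$. This contradicts Theorem C.7. Finally, $b/q=\Theta(t)$, so

$$\mathrm{err}(t)\ge\frac{q_0R}{200}=\Omega\Big(\frac t\varepsilon\sqrt{m\,kb}\Big)=\Omega\Big(\frac t\varepsilon\min\big\{d,\sqrt{dLt/\varepsilon}\big\}\Big).\qquad\square$$

### C.7 Proof of Theorem 1.5

Let $k=\lfloor\min\{d,L\}/(10\varepsilon)\rfloor\le n/4$. Records are elements of $[n]$ or blanks, and $Y$ denotes the set of distinct non-blank records in a dataset. Choose a uniform $k$-set $K\subseteq[n]$ and a uniform point $\theta$ of a packing in $\mathbb R^d$. Accept if $|Y|\le tn/2$ or $Y\cap K=\emptyset$. Let $A=(|Y|-tn/2)_+\,\theta$ on accepted datasets, and $A=0$ otherwise. This pair is hereditary.

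Let $X=(1,\dots,n)$. Blanking $K$ gives an accepted dataset with mean $a\theta$, for a fixed $a\ge tn/4$. Error at most $tn/20$ identifies $\theta$ there. By Fact E.1, the algorithm identifies $\theta$ on $X$ with probability at least $e^{-\varepsilon k}/2$.

Compare with the pair that accepts exactly when $|Y|\le tn/2$ and has $A=0$. With these oracles, the algorithm on $X$ is independent of $(K,\theta)$ and succeeds with probability $2^{-d}$. A query distinguishes the two pairs only if $|Y|>tn/2$ and $Y\cap K=\emptyset$, which has probability at most $e^{-tk/2}$. With $Q$ queries,

$$e^{-\varepsilon k}/2\le2^{-d}+Qe^{-tk/2}.$$

For $d\ge3$ we have $2^{-d}\le e^{-\varepsilon k}/4$. Hence $Q\ge e^{tk/4}/4$, and $k\ge\min\{d,L\}/(20\varepsilon)$. $\square$

## D GAUSSIAN NOISE WITH THE PROXY COVARIANCE

*Proof of Theorem 1.6.* Let $X$ contain $\lceil1/t\rceil$ records of each type $1,\dots,d$, then $\lceil C_1d/t\rceil$ control records, and blanks. Obtain $X'$ by replacing a blank with a special record. A type appears in the subsample with probability $p=1-(1-t)^{\lceil1/t\rceil}$, and $p(1-p)\ge7/64$.

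Let $N$ count control records, and let $N_0$ be its median under subsampling. Define

$$\gamma=\min\{1,(N-N_0)_+/\sqrt d\},\qquad A_j=\gamma\cdot(\mathbf 1\{\text{type }j\text{ is present}\}-p).$$

Reject exactly when the special record is present and $N>N_0$. Any deletion moves $A$ by at most $1$, and the pair is hereditary.

Each value of $N$ has probability $O(1/\sqrt{C_1d})$. For large $C_1$, this gives $\Pr[\gamma=1]\ge1/4$. The type indicators are independent of one another, of $N$, and of acceptance. Hence both means vanish, and $M(X)=aI$, $M(X')=a'I$ with

$$a=1+p(1-p)\,\mathbb E\gamma^2,\qquad a'=1+p(1-p)\,\frac{(1-t)\,\mathbb E\gamma^2}{1-t\Pr[N>N_0]}.$$

Since $\Pr[N>N_0]\le1/2$, we get $a-a'\ge7t/512$. Also $a\le5/4$, so $1-a'/a\ge t/100$. Fact E.7 gives the first claim. The Hellinger affinity of the two Gaussians is

$$\Big(1-\Big(\frac{a-a'}{a+a'}\Big)^2\Big)^{d/4}=e^{-\Omega(t^2d)},$$

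which gives the second. $\square$

## E BASIC FACTS

**Fact E.1** (Group privacy)**.** On datasets that differ in $j$ positions, an $(\varepsilon,\delta)$-DP algorithm satisfies $\Pr[\mathcal M(X')\in O]\ge e^{-j\varepsilon}\Pr[\mathcal M(X)\in O]-j\delta$.

**Fact E.2** (Truncated Laplace threshold; RGH, Lemma D.1)**.** For $\varepsilon,\delta\in(0,1)$, there is an efficient check on $z\in\mathbb R$ that always passes if $z\le0$, never passes if $z\ge2\log(2/\delta)/\varepsilon$, and is $(\varepsilon,\delta)$-indistinguishable on inputs within distance $1$.

**Fact E.3** (Gaussian mechanism)**.** If $\varepsilon<1$ and $\sigma\ge\|z-z'\|\sqrt{2\log(1.25/\delta)}/\varepsilon$, then $\mathcal N(z,\sigma^2I)$ and $\mathcal N(z',\sigma^2I)$ are $(\varepsilon,\delta)$-indistinguishable.

**Fact E.4** (Erdős–Sachs)**.** For every $\Delta\ge3$, there are finite $\Delta$-regular graphs of arbitrarily large girth.

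**Fact E.5** (Vapnik–Chervonenkis)**.** The empirical measure of $\Delta$ i.i.d. points in $\mathbb R^m$ is within $\eta$ of the true measure on all halfspaces, except with probability $8(\Delta+1)^{m+1}e^{-\Delta\eta^2/32}$.

**Fact E.6** (Lovász local lemma)**.** Let finitely many events be determined by independent variables. Suppose that, for each event, the events sharing a variable with it (itself included) have total probability at most $1/4$. Then with positive probability none occurs.

**Fact E.7** (Devroye et al., 2018)**.** The total variation distance between $\mathcal N(0,aI_d)$ and $\mathcal N(0,a'I_d)$ is at least $\frac1{100}\min\{1,\sqrt d\,|1-a'/a|\}$.
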